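# Critical support width and estimable functionals in a heteroscedastic convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract** A bounded density supported in $[-\Omega,\Omega]$ is observed through independent additive errors, whose densities form a fixed, known and otherwise arbitrary sequence. We prove that there is a critical value $\Omega_c\in[0,\infty]$. Below it, the density is consistently estimable. Above it, the consistently estimable linear functionals are exactly those in the closed span of a system $x^ke^{-i\lambda x}$ with a discrete set of real frequencies. We also determine all the pairs (critical value, system) that occur. For every $\Omega$, the density is consistently estimable if and only if the single number $\mathbb E(e^{X})$ is. Finally, we construct ordinary smooth errors with growing scales for which the transition is total. If $\Omega<\pi$, the minimax mean integrated squared error over Besov balls with $p\ge2$ is $n^{-s/(s+1)}$ up to a logarithm. If $\Omega>\pi$, no nonconstant continuous functional is consistently estimable.

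**Keywords** Density deconvolution · Heteroscedasticity · Consistency · Lower bounds · Spectral synthesis.

**Mathematics Subject Classification** 62G07, 62G20, 42A65.

## 1 Motivations

Consider the observations
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\},\tag{1}$$
where all the variables $X_v,\epsilon_v$ are independent. The $X_v$ share an unknown density $f$, and $\epsilon_v$ has a known density $g_v$.

For equal $g_v$, optimal rates go back to Carroll and Hall (1988) and Fan (1991), and wavelet methods to Pensky and Vidakovic (1999) and Fan and Koo (2002). Meister (2007) used a compact support to extrapolate the Fourier transform $\mathcal Ff$. For unequal $g_v$, Delaigle and Meister (2008) obtained optimal rates under regularity conditions, when each error puts a fixed amount of mass in a fixed interval. They also characterized consistency over Sobolev balls on the line for symmetric stable errors with unbounded scales.

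Our starting point is Chesneau (n.d.). There $f$ is bounded and supported in $[-\Omega,\Omega]$, and
$$|\mathcal Fg_v(t)|\ge c(1+\sigma_v^2t^2)^{-\delta/2}.\tag{2}$$
A wavelet estimator is shown to have mean integrated squared error (MISE) of order at most $(\ln w_n/w_n)^{2s/(2s+2\delta+1)}$ over a range of Besov balls, where $w_n=\sum_{v\le n}(1+\sigma_v^2)^{-\delta}$. The support restriction is presented as harmless, and the bound is uninformative when $w_n$ stays bounded. This raises two questions. What can still be estimated when the errors grow too fast? Does $\Omega$ matter?

We answer both for an arbitrary sequence $(g_v)$. Except at one value of $\Omega$, the estimable linear functionals are described by two invariants: a critical value $\Omega_c$ and a discrete set of real frequencies with multiplicities. We find all their possible values, and each is attained by errors satisfying (2). In one example with bounded $w_n$, crossing $\Omega_c$ turns a polynomial rate into a situation where no nonconstant continuous functional can be estimated.

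The lower bounds are in the tradition of Kakutani (1948), Shepp (1965) and Okazaki and Sato (1994), who studied the singularity of product measures and of their translates. The new step is to show that the undetectable perturbations of $f$ form a convolution ideal that does not depend on $\Omega$, and that their Fourier transforms have no common nonreal zero. This brings the problem within reach of spectral synthesis, as developed by Schwartz (1947), Baranov et al. (2013) and Aleman et al. (2015).

Section 2 gives the assumptions and defines the invariants. Section 3 fixes the function spaces. Section 4 constructs the example and its estimator. Section 5 states the results, and Section 6 proves them.

## 2 Assumptions

The sequence $(g_v)_{v\ge1}$ does not depend on $n$. Nothing else is required of it unless stated.

Put $I=[-\Omega,\Omega]$, and extend functions on $I$ by zero. Fix any $C_*>1/(2\Omega)$, and let $\mathcal D_\Omega$ be the set of densities on $I$ bounded by $C_*$. We write $\mathcal Fh(z)=\int h(y)e^{-izy}dy$. This is an entire function when $h$ is integrable with compact support.

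A functional $T:\mathcal D_\Omega\to\mathbb C$ is *estimable* if some sequence $\widehat T_n(Y_1,\dots,Y_n)$ converges in probability to $T(f)$ for each $f\in\mathcal D_\Omega$. Set
$$\mathcal E_\Omega=\Big\{\gamma\in\mathbb L^2(I):\ f\mapsto\int f\gamma\ \text{ is estimable}\Big\}.$$

*Example.* Let $\sigma_v\ge1$, $\omega_v\ge0$ and $L_v(y)=e^{-|y|/\sigma_v}/(2\sigma_v)$. The *modulated Laplace densities* are
$$g_v(y)=c_vL_v(y)\,(2+\cos\omega_vy),\tag{3}$$
where $c_v\in[1/3,1/2]$ is the normalizing constant. They lie between $L_v/3$ and $3L_v$, and
$$\mathcal Fg_v(t)=c_v\left(\frac2{1+\sigma_v^2t^2}+\frac{1/2}{1+\sigma_v^2(t-\omega_v)^2}+\frac{1/2}{1+\sigma_v^2(t+\omega_v)^2}\right).\tag{4}$$
Hence (2) holds with $\delta=2$. The choice $\omega_v=0$ gives Laplace errors.

We now define the invariants for general errors. Let $q_v=\mathbf 1_I\star g_v$. For a bounded complex function $h$ on $I$ we have $|h\star g_v|\le\|h\|_\infty q_v$. With $0/0=0$, set
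$$J_\Omega(h)=\sum_{v=1}^\infty\int\frac{|h\star g_v|^2}{q_v},\qquad \mathcal N_\Omega=\{h\in\mathbb L^\infty(I):J_\Omega(h)<\infty\}.$$
The spaces $\mathcal N_\Omega$ increase with $\Omega$ and are stable under conjugation. Each term of $J_\Omega(h)$ is at least $|\int h|^2/(2\Omega)$, so their elements have integral zero. Put
$$\mathcal N=\bigcup_{\Omega>0}\mathcal N_\Omega,\qquad \Omega_c=\inf\{\Omega>0:\mathcal N_\Omega\ne\{0\}\}\in[0,\infty].$$
If $\Omega_c<\infty$ and $w\in\mathbb C$, let $m(w)$ be the smallest order of vanishing of $\mathcal Fh$ at $w$ among $h\in\mathcal N\setminus\{0\}$.

## 3 Besov balls and exponential systems

Let $s>0$, $p\ge1$ and $r\ge1$. Take Daubechies wavelets $\phi,\psi$ on $\mathbb R$ of regularity greater than $s$. With $\alpha_k=\int f\phi_{0,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$, put
$$\|f\|_{s,p,r}=\|(\alpha_k)_k\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|(\beta_{j,k})_k\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^r};$$
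see Härdle et al. (1998). Let $B^s_{p,r}(M)=\{f\in\mathcal D_\Omega:\|f\|_{s,p,r}\le M\}$, and define
$$\mathcal R_n=\inf_{\widetilde f}\ \sup_{f\in B^s_{p,r}(M)}\mathbb E\int_I(\widetilde f-f)^2 .$$
To exclude degenerate balls, fix a density $f_*\in C^\infty(\mathbb R)$ that is positive exactly on $(-\Omega,\Omega)$ and has $\sup f_*<C_*$. We always assume $M>\|f_*\|_{s,p,r}$.

A *spectrum* is an even function $m_0:\mathbb R\to\{0,1,2,\dots\}$ with $m_0(0)\ge1$ that is nonzero at only finitely many points of each bounded interval. In $\mathbb L^2(I)$, set
$$V_\Omega(m_0)=\overline{\operatorname{span}}\,\{x^ke^{-i\lambda x}:\ \lambda\in\mathbb R,\ 0\le k<m_0(\lambda)\}.$$
Its orthogonal complement $Z_\Omega(m_0)$ consists of the $h\in\mathbb L^2(I)$ such that $\mathcal Fh$ vanishes to order at least $m_0(\lambda)$ at every $\lambda$. Both spaces are stable under conjugation. The *completeness radius* is
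$$R(m_0)=\inf\{\Omega>0:Z_\Omega(m_0)\neq\{0\}\}.$$
It equals $\pi$ times the density introduced by Beurling and Malliavin (1967), a fact that the proofs do not use. The *trivial* spectrum is $\mathbf 1_{\{0\}}$, for which $V_\Omega$ consists of the constants.

## 4 An explicit sequence of errors and its estimator

We choose integer frequencies in (3). Put $\omega_v=1$ for $v<16$. For $d\ge4$, let $K_d=\lceil\sqrt{\ln d}\rceil$. In the block $2^d\le v<2^{d+1}$,
$$\text{assign each integer }k\in[K_d,2^{d/2}]\text{ to }\lfloor2^d/(dk)\rfloor\text{ indices, and }K_d\text{ to the rest.}\tag{5}$$
This is possible because $\sum_{k\le2^{d/2}}1/k\le d$. Each frequency is used only finitely often, since $K_d\to\infty$.

Suppose that $\Omega<\pi$ and $n$ is large. Let $d$ be the largest integer with $2^{d+1}\le n$, and let $N=\lfloor(2^d/d)^{1/(2s+2)}\rfloor$. For $K_d\le k\le N$, let $\widehat\theta_k$ be the average of $e^{-ikY_v}/\mathcal Fg_v(k)$ over the indices of block $d$ with $\omega_v=k$. Let $\widehat\theta_{-k}$ be its conjugate. Define
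$$\widehat u(x)=\frac1{2\pi}\sum_{K_d\le|k|\le N}\widehat\theta_ke^{ikx},\qquad \widehat f=\widehat u+\widehat\Pi,\tag{6}$$
where $\widehat\Pi$ minimizes $\int_\Omega^\pi|\widehat u+\Pi|^2$ among trigonometric polynomials $\Pi$ of degree less than $K_d$. The low frequencies are thus recovered from the vanishing of $f$ on $(\Omega,\pi]$.

## 5 Results

**Theorem 1** *Consider (1) with any fixed sequence $(g_v)$. If $\Omega_c<\infty$, then $m$ vanishes off the real line, is a spectrum, and satisfies $R(m)\le\Omega_c$. Moreover, for all $s>0$, $p\ge1$ and $r\ge1$:*

*(i) If $\Omega<\Omega_c$, then $\mathcal E_\Omega=\mathbb L^2(I)$ and $\mathcal R_n\to0$.*

*(ii) If $\Omega>\Omega_c$, then $\mathcal E_\Omega=V_\Omega(m)\ne\mathbb L^2(I)$ and $\inf_n\mathcal R_n>0$.*

*(iii) If $\Omega>\Omega_c$ and $m$ is trivial, then every estimable functional that is $\mathbb L^2$-continuous on $\mathcal D_\Omega$ is constant.*

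Theorem 1 leaves out $\Omega=\Omega_c$. The next statement includes that value.

**Corollary 1** *For any fixed sequence $(g_v)$ and any $\Omega>0$, there is an estimator whose MISE tends to zero at every $f\in\mathcal D_\Omega$ if and only if $f\mapsto\int e^xf(x)dx$ is estimable.*

There is no constraint on the invariants beyond those of Theorem 1.

**Theorem 2** *Let $m_0$ be a spectrum and $R(m_0)\le\Omega_0<\infty$. Let $\sigma_v\ge1$ satisfy $\sum_v\sigma_v^{-2}<\infty$. Then there are frequencies $(\omega_v)$ for which the errors (3) have $\Omega_c=\Omega_0$ and $m=m_0$.*

For instance, take $m_0=(k+1)\mathbf 1_{\{0\}}$ and any $\Omega_0>0$. Then the whole density is estimable below $\Omega_0$, while above $\Omega_0$ the only estimable linear functionals are the combinations of moments of order at most $k$. In particular, no finite family of polynomials can replace $e^x$ in Corollary 1.

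The last result shows how abrupt the transition can be.

**Theorem 3** *Consider the errors (3) with the frequencies (5) and any scales $\sigma_v\ge1$.*

*(i) Let $\Omega<\pi$, $s>0$, $p\ge2$ and $r\ge1$. There are constants $c,C>0$, independent of the scales, such that for all large $n$*
$$c\,n^{-s/(s+1)}\le\mathcal R_n\le C\,n^{-s/(s+1)}\ln n .$$
*The estimator (6) attains the upper bound. The lower bound holds for all errors with $L_v/3\le g_v\le3L_v$.*

*(ii) If $\sum_v\sigma_v^{-2}<\infty$, then $\Omega_c=\pi$ and $m$ is trivial. Hence, for $\Omega>\pi$, no nonconstant $\mathbb L^2$-continuous functional is estimable.*

With $\sigma_v=v$, both parts apply and $w_n$ is bounded. For $\Omega<\pi$, these errors give, up to a logarithm, the best rate available to any errors within a factor 3 of $L_v$. For $\Omega>\pi$, not even the mean of $X_1$ can be estimated.

Theorem 3 also shows that the lower bound in (Chesneau n.d., Theorem 2) does not hold in its stated generality. Besides (2) and $\inf_v\sigma_v>0$, that theorem assumes bounds on the limits of $\sigma_v^2|t|^{\delta+2\ell}|(\mathcal Fg_v)^{(\ell)}(t)|$ at $0$ and of $\sigma_v^2|t|^{\delta+\ell}|(\mathcal Fg_v)^{(\ell)}(t)|$ at infinity, for $\ell\le2$. By (4), these limits are $0$ and at most $9$. The asserted bound would then give $\mathcal R_n\ge cn^{-2s/(2s+5)}$, contradicting (i). (Take $p=2$ and $s<1/2$, where the Besov norms on $I$ and on $\mathbb R$ are equivalent.) Conditions on limits do not detect the peak of $\mathcal Fg_v$ at $\omega_v$.

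## 6 Proofs

The letters $c,C$ denote positive constants independent of $n$ and $v$. We use four classical facts. In the first two, $h\ne0$ is integrable and the convex hull of its support is $[-\ell,\ell]$.

**(E1)** $\mathcal Fh$ has $(2\ell/\pi+o(1))t$ zeros in $\{|z|\le t\}$, counted with multiplicity (Titchmarsh 1926).

**(E2)** If $\Phi$ is entire and $|\Phi(z)\mathcal Fh(z)|\le Ce^{\ell|\operatorname{Im}z|}$, then $\ln^+|\Phi(z)|=o(|z|)$. Indeed, $\Phi$ has exponential type and $\mathcal Fh$ has completely regular growth with indicator $\ell|\sin\theta|$, so the indicators add (Levin 1964, Chapters I, III and V).

**(E3)** A nonnegative subharmonic function on $\mathbb C$ that is $o(|z|)$ and bounded on a line is constant (the Phragmén–Lindelöf and Liouville theorems).

**(E4)** If the real numbers $x_j$ are uniformly separated, then $\sum_j|\mathcal Fu(x_j)|^2\le C\|u\|_2^2$ for all $u\in\mathbb L^2(I)$ (the Plancherel–Pólya inequality; Young 2001, Chapter 2).

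For an integrable $h$ with compact support and $w\in\mathbb C$, set
$$D_wh(y)=i\int_{-\infty}^ye^{iw(y-x)}h(x)dx .$$
If $\mathcal Fh(w)=0$, then $D_wh$ is absolutely continuous, vanishes outside the convex hull of the support of $h$, and has Fourier transform $\mathcal Fh(z)/(z-w)$.

**Proof of Theorem 1.** We need five lemmas. The first is a duality argument of a familiar kind; compare Donoho (1994) and Kakutani (1948).

**Lemma 1** *We have $\mathcal E_\Omega=\{\gamma\in\mathbb L^2(I):\int\gamma h=0\text{ for all }h\in\mathcal N_\Omega\}$. For each such $\gamma$, there are estimators of $\int f\gamma$ whose mean squared error tends to zero uniformly on $\mathcal D_\Omega$.*

*Proof.* Let $\gamma$ annihilate $\mathcal N_\Omega$. Let $\mathbb H$ be the Hilbert space of sequences of functions $a=(a_v)$ with $\|a\|^2=\sum_v\int|a_v|^2q_v<\infty$. If $a$ has finitely many nonzero terms, put
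$$Sa(x)=\sum_v\int a_v(y)g_v(y-x)dy,\qquad x\in I.$$
Then $Sa\in\mathbb L^1(I)$. A continuous linear form on $\mathbb L^1(I)\times\mathbb H$ can be written $(u,a)\mapsto\int uh+\sum_v\int a_vb_vq_v$, with $h\in\mathbb L^\infty(I)$ and $b\in\mathbb H$. If it vanishes on all the pairs $(Sa,a)$, then $h\star g_v=-b_vq_v$ almost everywhere. Hence $J_\Omega(h)=\|b\|^2<\infty$, and the form vanishes at $(\gamma,0)$.

By the Hahn–Banach theorem, $\|Sa-\gamma\|_1+\|a\|$ can be made arbitrarily small. The estimator $\sum_va_v(Y_v)$ has bias at most $C_*\|Sa-\gamma\|_1$ and variance at most $C_*\|a\|^2$. This proves one inclusion and the last assertion.

Next, let $f$ and $f+h$ be densities, with $h\in\mathcal N_{\Omega'}$ and $f\ge c$ on $[-\Omega',\Omega']$. Under $\mathbb P_f$, the likelihood ratio of $Y_1,\dots,Y_n$ has second moment $\prod_{v\le n}\big(1+\int(h\star g_v)^2/(f\star g_v)\big)$. By the Cauchy–Schwarz inequality, every event $A$ determined by these observations satisfies
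$$\mathbb P_{f+h}(A)^2\le e^{J_{\Omega'}(h)/c}\,\mathbb P_f(A).\tag{7}$$
Let $f_0=\mathbf 1_I/(2\Omega)$ and let $T$ be estimable. Applying (7) to the events $\{|\widehat T_n-T(f_0)|>\eta\}$ gives
$$T(f_0+h)=T(f_0)\quad\text{whenever }h\in\mathcal N_\Omega\text{ and }f_0+h\in\mathcal D_\Omega.\tag{8}$$
This applies to a small multiple of any real $h\in\mathcal N_\Omega$, and the other inclusion follows. □

The denominator $q_v$ depends on $\Omega$ and need not be comparable to its translates. The next lemma replaces it with one that has neither defect. For $a>0$, put $e_a(y)=e^{-a|y|}$ and
$$\rho_{v,a}=e_a\star g_v,\qquad \widetilde J_a(h)=\sum_v\int\frac{|h\star g_v|^2}{\rho_{v,a}}.$$

**Lemma 2** *(a) For any $a>0$ and $h\in\mathbb L^\infty(I)$, we have $h\in\mathcal N_\Omega$ if and only if $\widetilde J_a(h)<\infty$.*

*(b) Let $h\in\mathcal N$, and let $\mu$ be a complex measure with $\int e^{a|y|}d|\mu|(y)<\infty$ for some $a>0$. If $\mu\star h$ vanishes outside $I$, then $\mu\star h\in\mathcal N_\Omega$.*

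*Proof.* (a) Necessity follows from $q_v\le e^{a\Omega}\rho_{v,a}$. Conversely, let $h\ne0$ and $\widetilde J_a(h)<\infty$. Choose $b\in(0,a)$ with $\mathcal Fh(\pm ib)\ne0$, and define
$$u(y)=\frac{e^{-by}}{\mathcal Fh(ib)}\mathbf 1_{\{y>0\}}+\frac{e^{by}}{\mathcal Fh(-ib)}\mathbf 1_{\{y<0\}}.$$
Then $u\star h=e_b$ outside $I$, so $|e_b-u\star h|\le C\mathbf 1_I$. Convolving with $g_v$ yields
$$\rho_{v,b}\le Cq_v+C\,e_b\star|h\star g_v|.$$
Put $\xi_v=|h\star g_v|^2/\rho_{v,a}$. For every $\eta>0$ we have $|h\star g_v|\le\eta\rho_{v,a}+\xi_v/\eta$. Moreover $e_b\star e_a\le2e_b/(a-b)$, so $e_b\star\rho_{v,a}\le2\rho_{v,b}/(a-b)$. For $\eta$ small, this term is absorbed by the left side, which gives
$$\rho_{v,a}\le\rho_{v,b}\le C_1(q_v+e_b\star\xi_v).$$
Where $e_b\star\xi_v\le q_v$, it follows that $|h\star g_v|^2/q_v\le2C_1\xi_v$. Elsewhere,
$$|h\star g_v|^2/q_v\le\|h\|_\infty^2q_v\le\|h\|_\infty^2\,e_b\star\xi_v.$$
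Integrating and summing, we obtain $J_\Omega(h)\le(2C_1+2\|h\|_\infty^2/b)\widetilde J_a(h)<\infty$.

(b) Since $\rho_{v,a}(y-x)\le e^{a|x|}\rho_{v,a}(y)$, we have $|\mu|\star\rho_{v,a}\le C\rho_{v,a}$. By the Cauchy–Schwarz inequality,
$$|\mu\star h\star g_v|^2\le(|\mu|\star\rho_{v,a})(|\mu|\star\xi_v)\le C\rho_{v,a}\,(|\mu|\star\xi_v).$$
Thus $\widetilde J_a(\mu\star h)\le C\widetilde J_a(h)<\infty$, and (a) applies. □

In particular, $\mathcal N$ is stable under translation and mollification, and $\mathcal N_\Omega$ is the set of elements of $\mathcal N$ that vanish outside $I$.

**Lemma 3** *Suppose that $\mathcal N_\Omega\ne\{0\}$. Then $m$ vanishes off $\mathbb R$ and is a spectrum. If $h\in\mathcal N_\Omega$ and $\mathcal Fh$ vanishes at $w$ to order greater than $m(w)$, then $D_wh\in\mathcal N_\Omega$. Consequently, each minimum $m(w)$ is attained in $\mathcal N_\Omega$.*

*Proof.* Let $h\in\mathcal N$ and $\mathcal Fh(w)=0$ with $w\notin\mathbb R$. Then $D_wh=u\star h$, where $u(y)=ie^{iwy}\mathbf 1_{\{y>0\}}$ if $\operatorname{Im}w>0$ and $u(y)=-ie^{iwy}\mathbf 1_{\{y<0\}}$ if $\operatorname{Im}w<0$. In both cases $u$ decays exponentially, so Lemma 2(b) applies. Repeating the division removes the zero, whence $m(w)=0$.

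Stability under conjugation makes $m$ even. We have $m(0)\ge1$ because elements of $\mathcal N$ have integral zero. The zeros of a nonzero entire function do not accumulate, so $m$ is a spectrum.

Now let $w$ be real and $h$ be as in the statement. Choose $h_1\in\mathcal N$ with $\mathcal Fh_1=(z-w)^{m(w)}A(z)$ and $A(w)=1$. Then
$$\frac{\mathcal Fh}{z-w}=\frac{\mathcal Fh}{(z-w)^{m(w)+1}}\,\mathcal Fh_1-\frac{A-1}{z-w}\,\mathcal Fh .$$
The two fractions on the right are the Fourier transforms of $D_w^{m(w)+1}h$ and of $D_w^{m(w)+1}h_1-ie^{iwy}\mathbf 1_{\{y>0\}}$. Both functions are bounded with compact support. By Lemma 2(b), $D_wh\in\mathcal N$. It vanishes outside $I$, so it belongs to $\mathcal N_\Omega$. □

In the next two lemmas, $\Omega>\Omega_c$. Write $Z=Z_\Omega(m)$, and let $Z^1$ be the set of $\zeta\in Z$ that are absolutely continuous on $\mathbb R$ with $\zeta'\in\mathbb L^2$. By mollifying and translating, we fix a nonzero smooth real $h_0\in\mathcal N$ whose support has convex hull $[-\ell,\ell]$, with $\eta=\Omega-\ell>0$.

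These lemmas are variants of the synthesis results in (Aleman et al. 2015, Proposition 2.1 and Corollary 3.3). The reduction to an entire function of zero type comes from that paper and from Baranov et al. (2013). We give direct proofs because we need uniform approximation and multiple zeros.

**Lemma 4** *Every element of $Z^1$ is a uniform limit of elements of $\mathcal N_\Omega$.*

*Proof.* Let $\nu$ be a complex measure on $I$ that annihilates the continuous elements of $\mathcal N_\Omega$. By the Hahn–Banach theorem, it suffices to show that $\nu$ annihilates $Z^1$.

*Step 1: an entire function of zero type.* For $h\in\mathbb L^2(I)$, the function $c_h(x)=\int h(x+y)d\nu(y)$ is integrable with compact support. Define the entire functions
$$P_h(z)=\int_{-\infty}^0c_h(x)e^{-izx}dx,\qquad Q_h(z)=\int_0^\infty c_h(x)e^{-izx}dx .$$
In the closed upper half-plane, $P_h$ is bounded by $\|c_h\|_1$ and tends to zero at infinity. The same holds for $Q_h$ in the closed lower half-plane. Fubini's theorem gives
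$$iP_h(z)=\int D_zh\,d\nu,\qquad P_h(z)+Q_h(z)=\mathcal Fh(z)\int e^{izy}d\nu(y).\tag{9}$$
The translates of $h_0$ by at most $\eta$ lie in $\mathcal N_\Omega$, so $c_{h_0}=0$ on $[-\eta,\eta]$. Therefore $P_{h_0}$ and $Q_{h_0}$ are $O(e^{-\eta|\operatorname{Im}z|})$ in their respective half-planes.

Let $h\in\mathcal N_\Omega$ and $z\notin\mathbb R$. By Lemma 3, $D_z\big(\mathcal Fh_0(z)h-\mathcal Fh(z)h_0\big)$ is a continuous element of $\mathcal N_\Omega$. Then (9) gives $P_h\mathcal Fh_0=P_{h_0}\mathcal Fh$. So the meromorphic function $\Psi=P_{h_0}/\mathcal Fh_0$ equals $P_h/\mathcal Fh$ for every nonzero $h\in\mathcal N_\Omega$. By Lemma 3, a pole of $\Psi$ at $w$ has order at most $m(w)$. Hence, for every $\zeta\in Z$,
$$\Phi_\zeta=\Psi\,\mathcal F\zeta-P_\zeta$$
is entire. From this definition and (9),
$$(\Phi_\zeta+P_\zeta)\mathcal Fh_0=P_{h_0}\mathcal F\zeta,\qquad(\Phi_\zeta-Q_\zeta)\mathcal Fh_0=-Q_{h_0}\mathcal F\zeta.\tag{10}$$
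Since $|\mathcal F\zeta(z)|\le Ce^{\Omega|\operatorname{Im}z|}$, these identities give $|\Phi_\zeta\mathcal Fh_0|\le Ce^{\ell|\operatorname{Im}z|}$ in both half-planes. By (E2), $\ln^+|\Phi_\zeta(z)|=o(|z|)$.

*Step 2: $\Phi_\zeta=0$.* We may assume $\zeta\ne0$. Put $U=\mathcal Fh_0/\mathcal F\zeta$ and $b=1+\|c_\zeta\|_1$. By (10), at every point where $|\Phi_\zeta|\ge b$, the function $U$ is analytic and $|U(z)|\le C_2e^{-\eta|\operatorname{Im}z|}$. Let $G=\{|\Phi_\zeta|>b\}$. For $j\ge1$, define
$$u_j=\ln^+\frac{|U|\,|\Phi_\zeta/b|^j}{2C_2}\ \text{ on }G,\qquad u_j=0\ \text{ off }G.$$
This function vanishes near $\partial G$, so it is subharmonic on $\mathbb C$. It is $o(|z|)$, and it vanishes on the imaginary axis outside a bounded set. By (E3), $u_j=0$. Letting $j\to\infty$ gives $U=0$ on the open set $G$. Since $U\not\equiv0$, the set $G$ is empty, and $\Phi_\zeta$ is constant.

If this constant were nonzero, (10) would give $|U(z)|\le Ce^{-\eta|\operatorname{Im}z|}$ outside a disc. Then $U$ would be analytic at infinity with a zero of infinite order there, which is impossible.

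*Step 3.* If $\zeta\in Z^1$, then $\zeta'\in Z$, and integration by parts gives $P_{\zeta'}=c_\zeta(0)+izP_\zeta$. Thus $\Phi_{\zeta'}=iz\Phi_\zeta-c_\zeta(0)$. By Step 2, $\int\zeta\,d\nu=c_\zeta(0)=0$. □

**Lemma 5** *$Z^1$ is dense in $Z$ for the $\mathbb L^2$ norm.*

*Proof.* Suppose that $\gamma\in Z\setminus\{0\}$ is orthogonal to $Z^1$. Put $\Gamma=\mathcal F\gamma$ and $d\mu=|\Gamma(t)|^2dt$. Call $w$ a *free zero* if $\Gamma$ vanishes at $w$ to order greater than $m(w)$. In that case $D_w\gamma\in Z^1$, and Plancherel's theorem gives
$$\int\frac{d\mu(t)}{t-w}=0.\tag{11}$$
Taking imaginary parts shows that $w$ is real. The order at $w$ is exactly $m(w)+1$, since otherwise $D_w^2\gamma\in Z^1$ and $\int(t-w)^{-2}d\mu=0$.

Let $(x_j)$ be the free zeros. By (11) and partial fractions, the functions $1/(t-x_j)$ are orthogonal in $\mathbb L^2(\mu)$. Denote their squared norms by $d_j$.

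The $x_j$ are uniformly separated. To see this, let $j\ne k$, let $\bar x=(x_j+x_k)/2$, and let $W$ be the Fourier transform of $\chi=D_{x_j}D_{x_k}\gamma$. Orthogonality reads $\int|W|^2(t-x_j)(t-x_k)dt=0$. Therefore
$$\frac{(x_j-x_k)^2}4\int|W|^2=\int(t-\bar x)^2|W(t)|^2dt\ge\Big(\frac\pi{2\Omega}\Big)^2\int|W|^2 .$$
The last step is Wirtinger's inequality for $e^{-i\bar xy}\chi(y)$, which vanishes at $\pm\Omega$. Now (E4) yields
$$\sum_jd_j=2\pi\int_I\sum_j\big|\mathcal F(\gamma\mathbf 1_{[-\Omega,y]})(x_j)\big|^2dy<\infty .$$

The number $\kappa=\int(t-i)^{-1}d\mu$ has positive imaginary part. By (11), the inner product of $1/(t-i)$ and $1/(t-x_j)$ in $\mathbb L^2(\mu)$ is $\kappa/(i-x_j)$. Bessel's inequality gives $\sum_j\big((1+x_j^2)d_j\big)^{-1}<\infty$. By the Cauchy–Schwarz inequality, $\sum_j(1+x_j^2)^{-1/2}<\infty$.

So there are $o(t)$ free zeros in $\{|z|\le t\}$. The number of zeros of $\Gamma$ in this disc thus exceeds that of $\mathcal Fh_0$ by at most $o(t)$. By (E1), the support of $\gamma$ has diameter at most $2\ell<2\Omega$, so it avoids one endpoint of $I$. Convolving $\gamma$ with a smooth one-sided approximate identity then gives elements of $Z^1$ that converge to $\gamma$. This is a contradiction. □

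We can now prove the three assertions.

*On (i).* Here $\mathcal N_\Omega=\{0\}$, so Lemma 1 gives $\mathcal E_\Omega=\mathbb L^2(I)$. It also gives uniformly mean square consistent estimators of the finitely many relevant wavelet coefficients up to any level $j_1$. Let $j_1\to\infty$ so slowly that the sum of their maximal risks tends to zero. The resulting wavelet series has MISE at most
$$o(1)+\sum_{j>j_1}\sum_k\beta_{j,k}^2,\tag{12}$$
with $o(1)$ uniform on $\mathcal D_\Omega$. On $B^s_{p,r}(M)$ we have $|\beta_{j,k}|\le C2^{-j/2}$ and, by Hölder's inequality, $\sum_k|\beta_{j,k}|\le C2^{j(1/2-s)}$. The sum in (12) is therefore at most $C2^{-j_1s}$.

*On (ii).* By Lemmas 4 and 5, the closure of $\mathcal N_\Omega$ in $\mathbb L^2(I)$ is $Z_\Omega(m)$. This space is nonzero for every $\Omega>\Omega_c$, so $R(m)\le\Omega_c$. Lemma 1 gives $\mathcal E_\Omega=V_\Omega(m)$.

Let $h$ be a nonzero real multiple of $h_0$, small enough that $f_*+h\in B^s_{p,r}(M)$. For an estimator $\widetilde f$, put $A=\{\|\widetilde f-f_*\|_2\ge\|h\|_2/2\}$. By (7) with $\Omega'=\ell$, either $\mathbb P_{f_*+h}(A^c)\ge1/2$ or $\mathbb P_{f_*}(A)\ge c$. Hence $\mathcal R_n\ge c\|h\|_2^2$ for all $n$.

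*On (iii).* Let $f\in\mathcal D_\Omega$. Mollify $\theta\cdot(f-f_0)(x/\theta)$ with $\theta<1$ close to $1$. This approximates $f-f_0$ in $\mathbb L^2$ by real functions $\zeta\in Z^1$ such that $\inf_I(f_0+\zeta)>0$ and $\sup_I(f_0+\zeta)<C_*$. By Lemma 4, each such $\zeta$ is a uniform limit of real $h\in\mathcal N_\Omega$, and eventually $f_0+h\in\mathcal D_\Omega$. If $T$ is continuous and estimable, (8) gives $T(f)=T(f_0)$. This proves Theorem 1. □

**Proof of Corollary 1.** If the MISE of $\widetilde f$ tends to zero, then $\int_Ie^x\widetilde f(x)dx$ is consistent. Conversely, suppose that $e^x\in\mathcal E_\Omega$. By Lemma 1, $\mathcal Fh(i)=0$ for all $h\in\mathcal N_\Omega$. By Lemma 3, this forces $\mathcal N_\Omega=\{0\}$. Then (12) applies, and it tends to zero for each $f\in\mathcal D_\Omega$. □

**Proof of Theorem 2.** We first compute $\mathcal N_\Omega$.

**Lemma 6** *For the errors (3) with $\sum_v\sigma_v^{-2}<\infty$, a function $h\in\mathbb L^\infty(I)$ belongs to $\mathcal N_\Omega$ if and only if $\int h=0$ and*
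$$\sum_v\big(|\mathcal Fh(\omega_v)|^2+|\mathcal Fh(-\omega_v)|^2\big)<\infty.\tag{13}$$

*Proof.* It suffices to treat real $h$ with $\int h=0$. Put $a_v=\mathcal Fh(\omega_v)$. For $x\in I$, the ratio $L_v(y-x)/L_v(y)$ lies between $e^{-\Omega/\sigma_v}$ and $e^{\Omega/\sigma_v}$. Thus $cL_v\le q_v\le CL_v$ and, uniformly in $y$,
$$(h\star g_v)(y)=c_vL_v(y)\big(\operatorname{Re}(a_ve^{i\omega_vy})+O(1/\sigma_v)\big).$$
So $J_\Omega(h)$ is finite if and only if the numbers
$$\int L_v(y)\big(\operatorname{Re}(a_ve^{i\omega_vy})\big)^2dy=\frac{|a_v|^2}2+\frac{\operatorname{Re}(a_v^2)}{2(1+4\sigma_v^2\omega_v^2)}$$
are summable. Each is at most $|a_v|^2$, and at least $2|a_v|^2/5$ when $\sigma_v\omega_v\ge1$. For the other indices, $|a_v|\le C\omega_v\le C/\sigma_v$, which is square summable. □

We build two lists of frequencies and let $(\omega_v)$ enumerate their entries in any order. Put $\tau=\Omega_0-R(m_0)$.

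*The first list imposes the spectrum.* Let $\lambda_1,\lambda_2,\dots$ be the nonnegative points where $m_0>0$. For each $j$ and each integer $k\ge j$, list $\lambda_j+2^{-k}$ exactly $4^{k(m_0(\lambda_j)-1)}$ times. If $\mathcal Fh$ has order less than $m_0(\lambda_j)$ at $\lambda_j$ or at $-\lambda_j$, the corresponding part of (13) diverges. If $h\in Z_\Omega(m_0)$, Taylor's formula gives
$$|\mathcal Fh(\pm(\lambda_j+2^{-k}))|\le\|h\|_1e^\Omega2^{-km_0(\lambda_j)},$$
so this list contributes at most $C\sum_j\sum_{k\ge j}4^{-k}<\infty$. Its contribution is thus finite exactly when $h\in Z_\Omega(m_0)$.

*The second list imposes the critical value.* If $\tau=0$, this list is empty, we put $\Sigma=\emptyset$, and already $\Omega_c\ge\Omega_0$. If $\tau>0$, choose $\vartheta\in(0,\pi)$ such that $m_0$ vanishes on the zero set $\Sigma$ of $E(z)=\cos\tau z-\cos\vartheta$. These zeros are real, simple and symmetric.

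We claim that if $\Omega<\Omega_0$, $h\in Z_\Omega(m_0)$ and $\mathcal Fh$ vanishes at all but finitely many points of $\Sigma$, then $h=0$. Otherwise, mollifying $h$ and applying a differential operator with constant coefficients gives a smooth nonzero $h_1\in Z_{\Omega'}(m_0)$, with $\Omega'<\Omega_0$, whose transform vanishes on all of $\Sigma$. Outside small discs around $\Sigma$ we have $|E(z)|\ge ce^{\tau|\operatorname{Im}z|}$. By the maximum principle, the entire function $\mathcal Fh_1/E$ is
$$O\big((1+|z|)^{-2}e^{(\Omega'-\tau)|\operatorname{Im}z|}\big).$$
If $\Omega'\le\tau$, it is zero. If $\Omega'>\tau$, the Paley–Wiener theorem makes it the transform of an element of $Z_{\Omega'-\tau}(m_0)$, which is $\{0\}$ because $\Omega'-\tau<R(m_0)$. The claim follows.

Take positive numbers $\Omega_l$ increasing strictly to $\Omega_0$. Let $(\gamma_l)$ visit each member of a countable dense subset of $\mathbb L^2([-\Omega_0,\Omega_0])$ infinitely often. By the claim and duality, we can successively choose disjoint finite symmetric sets $\Sigma_l\subset\Sigma$ and coefficients $a_t$ such that
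$$\gamma_l-\sum_{t\in\Sigma_l}a_te^{-itx}$$
is within $1/l$ of $V_{\Omega_l}(m_0)$ in $\mathbb L^2([-\Omega_l,\Omega_l])$. List each positive $t\in\Sigma_l$ exactly $N_l$ times, where $N_l\ge\sum_{t\in\Sigma_l}|a_t|^2$ is an integer.

Let $\Omega<\Omega_0$ and $h\in\mathcal N_\Omega$. Then $h\in Z_\Omega(m_0)$, so for large $l$,
$$\Big|\int h\gamma_l\Big|\le\frac{\|h\|_2}l+\Big(N_l\sum_{t\in\Sigma_l}|\mathcal Fh(t)|^2\Big)^{1/2}.$$
The right side tends to zero by (13). Hence $h=0$, and $\Omega_c\ge\Omega_0$.

*Conclusion.* Let $\Omega>\Omega_0$. Consider the bounded $h\in Z_\Omega(m_0)$ whose transforms vanish at all but finitely many points of $\Sigma$. By Lemma 6 they lie in $\mathcal N_\Omega$, since the second list uses each point finitely often.

There is a nonzero such $h$. Indeed, mollification provides a bounded nonzero $\zeta\in Z_{\Omega-\tau}(m_0)$. Take $h=\zeta$ if $\tau=0$, and $\mathcal Fh=E\,\mathcal F\zeta$ otherwise. Thus $\Omega_c=\Omega_0$.

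Finally, this class is stable under $D_w$ whenever the order at $w$ exceeds $m_0(w)$. So $m\le m_0$, and the first list gives $m\ge m_0$. □

**Proof of Theorem 3.**

*Upper bound.* By (4), $\mathcal Fg_v(\omega_v)\ge1/6$. So $\widehat\theta_k$ is unbiased for $\theta_k=\mathcal Ff(k)$, with variance at most $72dk2^{-d}$. Since $p\ge2$ and $\Omega<\pi$, the ball $B^s_{p,r}(M)$ is bounded in the $2\pi$-periodic space $B^s_{2,\infty}$. Hence $\sum_{|k|>N}|\theta_k|^2\le CN^{-2s}$. Put $u=(2\pi)^{-1}\sum_{|k|\ge K_d}\theta_ke^{ikx}$. With norms in $\mathbb L^2([-\pi,\pi])$,
$$\mathbb E\|\widehat u-u\|^2\le C(dN^22^{-d}+N^{-2s})\le C(\ln n/n)^{s/(s+1)}.$$

The Turán–Nazarov inequality (Nazarov 1993) implies that every trigonometric polynomial $\Pi$ of degree less than $K$ satisfies
$$\|\Pi\|\le e^{CK}\|\Pi\|_{\mathbb L^2([\Omega,\pi])},$$
with $C$ depending only on $\Omega$. The function $\Pi_f=f-u$ is such a polynomial with $K=K_d$, and it equals $-u$ almost everywhere on $[\Omega,\pi]$. Thus $\widehat\Pi-\Pi_f$ is the orthogonal projection of $u-\widehat u$ onto these polynomials in $\mathbb L^2([\Omega,\pi])$. It follows that
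$$\|\widehat f-f\|\le(1+e^{CK_d})\|\widehat u-u\|.$$
Since $e^{CK_d}=(\ln n)^{o(1)}$ and $s/(s+1)<1$, the upper bound holds.

*Lower bound.* We adapt the argument of Duchi et al. (2018), who found the same exponent under local privacy. Assume only that $L_v/3\le g_v\le3L_v$. Choose $j$ with $2^j$ of order $n^{1/(2s+2)}$, and consider the indices $k$ for which $\psi_{j,k}$ is supported in $I'=[-\Omega/2,\Omega/2]$. Their number is of order $2^j$. By Bessel's inequality,
$$\sum_k(\psi_{j,k}\star g_v)^2(y)\le\int_{I'}g_v^2(y-x)dx\le CL_v^2(y).$$
So there is a set $\Lambda$ of at least $c2^j$ such indices on which
$$\sum_{v\le n}\int\frac{(\psi_{j,k}\star g_v)^2}{L_v}\le Cn2^{-j}.$$

For $\varepsilon\in\{0,1\}^\Lambda$, put $f_\varepsilon=f_*+a\sum_{k\in\Lambda}\varepsilon_k\psi_{j,k}$ with $a=c_02^{-j(s+1/2)}$. For small $c_0$, these densities lie in $B^s_{p,r}(M)$ and are bounded below on $I'$, so $f_\varepsilon\star g_v\ge cL_v$. Bound each Kullback divergence by the chi-square divergence. Two vectors differing in one coordinate then give joint laws with Kullback divergence at most $Ca^2n2^{-j}\le C$.

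Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that, under such a bound, any estimator of $\varepsilon$ has maximal expected Hamming error at least $c\operatorname{Card}(\Lambda)$. By orthonormality, $\mathcal R_n\ge ca^22^j\ge cn^{-s/(s+1)}$.

*On (ii).* For an integer $k\ne0$, let $h_k(x)=e^{ikx}\mathbf 1_{[-\pi,\pi]}(x)$. Its transform $2\sin(\pi(z-k))/(z-k)$ has simple zeros exactly at the integers other than $k$. Each frequency occurs finitely often in (5), so Lemma 6 gives $h_k\in\mathcal N_\pi$. The only zero common to all these transforms is $0$. Hence $\Omega_c\le\pi$ and $m$ is trivial. Part (i) and Theorem 1(ii) give $\Omega_c\ge\pi$. The last assertion follows from Theorem 1(iii). □

## References

Aleman, A., Baranov, A. and Belov, Y. (2015). Subspaces of $C^\infty$ invariant under the differentiation. *J. Funct. Anal.*, 268, 2421–2439. Numbering as in arXiv:1309.6968.

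Baranov, A., Belov, Y. and Borichev, A. (2013). Hereditary completeness for systems of exponentials and reproducing kernels. *Adv. Math.*, 235, 525–554.

Beurling, A. and Malliavin, P. (1967). On the closure of characters and the zeros of entire functions. *Acta Math.*, 118, 79–93.

Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83, 1184–1186.

Chesneau, C. (n.d.). Wavelet-based density estimation in a heteroscedastic convolution model. Manuscript, Université de Caen.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14, 562–579.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 238–270.

Duchi, J.C., Jordan, M.I. and Wainwright, M.J. (2018). Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.*, 113, 182–201.

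Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257–1272.

Fan, J. and Koo, J.Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory*, 48, 734–747.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*. Springer.

Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.*, 49, 214–224.

Levin, B.Ja. (1964). *Distribution of Zeros of Entire Functions*. American Mathematical Society.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.*, 16, 63–76.

Nazarov, F.L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4), 3–66.

Okazaki, Y. and Sato, H. (1994). Distinguishing a sequence of random variables from a random translate of itself. *Ann. Probab.*, 22, 1092–1096.

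Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.*, 27, 2033–2053.

Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.*, 48, 857–929.

Shepp, L.A. (1965). Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.*, 36, 1107–1112.

Titchmarsh, E.C. (1926). The zeros of certain integral functions. *Proc. London Math. Soc.*, 25, 283–302.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Young, R.M. (2001). *An Introduction to Nonharmonic Fourier Series*, revised edition. Academic Press.
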